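# Disc Game Dynamics Beyond Finite Rank: A Sharp Spectral Threshold for Recurrence

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Lechon-Alonso et al. showed that, in a symmetric zero-sum game of finite rank, the continuous replicator equation is a Hamiltonian system, and that it is Poincaré recurrent when a fully mixed equilibrium exists. We replace finite rank with the weakest possible decay condition. For a smooth game with eigenvalues $\pm i\omega_k$, we prove recurrence whenever $\liminf\omega_k^{1/k}=0$. Recurrence holds both almost surely and generically among population densities at finite Kullback–Leibler divergence from the equilibrium. The theorem extends to bounded measurable payouts. For entire payouts on an interval, returns occur in the uniform norm, provided the equilibrium density is bounded below. No geometric rate of decay suffices: for each such rate we construct a smooth game with a fully mixed equilibrium in which an open dense set of populations fails to recur, even weakly.

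## 2 Introduction

### 2.1 Recurrence in Evolutionary Game Theory

Selection in a zero-sum game tends to cycle. With finitely many strategies and a fully mixed equilibrium, the replicator dynamic conserves both a relative entropy and a volume, so almost every population returns arbitrarily close to its starting point [1, 3, 14, 17].

Lechon-Alonso et al. [13] carried this picture to continuous trait spaces. They expand the payout as a sum of disc games [2]. If the sum is finite, the population moves in an exponential family whose parameters obey a Hamiltonian equation (their Theorem 5). If the Hamiltonian has a minimizer, the motion is recurrent (their Corollary 5.1). Other games are replaced by finite rank approximations before the dynamic is applied. The recent treatment of infinitely many species by Ragnisco and Zullo [18] concerns rank two.

Finite rank is exceptional among functions of continuous traits. Approximation does not close the gap, because it controls trajectories only for a bounded time. *Does the original game recur, or only its truncations?*

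Other infinite-dimensional systems suggest both answers. Countable systems of harmonic oscillators have no wandering points [19], and some nonlinear Hamiltonian PDEs recur because they preserve a probability measure (see [5]). In contrast, the planar Euler equation has wandering solutions [15], and these are generic in an extended state space [20]. *If both behaviors occur in games, what separates them?*

We show that the boundary lies between geometric and faster than geometric decay of the disc game expansion.

### 2.2 Game Formalism

Let $\Omega$ be a standard Borel trait space. Let the payout $f$ be bounded, measurable and skew-symmetric. A probability measure $\nu$ is an **equilibrium** if $\int f(x,x')\,d\nu(x')=0$ for $\nu$-almost every $x$. Populations are positive probability densities with respect to $\nu$, so $\nu$ is fully mixed over the types present. Unlabeled integrals and norms refer to $\nu$.

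The replicator equation is
$$\partial_tp=p\,F[p],\qquad F[p](x)=\int f(x,x')p(x')\,d\nu(x').$$
It defines a global continuous flow $\Phi_t$ on probability densities in $L^1$ (apply [16] to $f$ and $-f$), and
$$\log\Phi_tp=\log p+\int_0^tF[\Phi_sp]\,ds.\tag{1}$$
Skew-symmetry gives $\int F[p]=0$. Hence the Kullback–Leibler divergence $D(p)=-\int\log p$ is conserved. We work on the space where it is finite:
$$\mathcal E=\Big\{p>0:\ \int p=1,\ \log p\in L^1\Big\},\qquad d(p,p')=\|p-p'\|_1+\|\log p-\log p'\|_1.$$
This space is complete and separable, and by (1) the flow is continuous on it. Convergence in $d$ implies convergence in total variation.

A population is **recurrent** if $\liminf_{t\to\infty}d(\Phi_tp,p)=0$. A Borel set $W\subseteq\mathcal E$ is **wandering** if $\Phi_jW\cap W=\emptyset$ for all integers $j\ge1$. We write $p\oplus w=pe^w/\int pe^w$ for an exponential tilt.

This setting contains the recurrent case of [13] for bounded payouts. There, one takes $\nu$ to be the normalized steady state at the minimizer of the Hamiltonian. Every member of the exponential family then has a bounded log-density.

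### 2.3 Objectives

We seek a condition on $f$ that:

1. implies recurrence and admits games of infinite rank, and
2. cannot be weakened to any slower rate of decay.

Section 3 introduces the condition. Section 4.1 extends the Hamiltonian parameter dynamics to infinite rank. Section 4.2 proves recurrence (Theorem 1), and Section 4.3 strengthens the topology for entire payouts (Theorem 2). Section 4.4 proves sharpness (Theorem 3 and Corollary 3.1).

## 3 Constructing a Latent Space of Infinite Dimension

### 3.1 Thin Games

Write $\operatorname{disc}(y,y')=y_1y_2'-y_2y_1'$ for $y,y'\in\mathbb R^2$.

> **Definition: [Thin Game]** A payout is **thin** if there are measurable maps $y^{(k)}:\Omega\to\mathbb R^2$ and positive radii $\rho_k\ge\sup_x|y^{(k)}(x)|$ such that
> $$f(x,x')=\sum_{k\ge1}\operatorname{disc}\big(y^{(k)}(x),y^{(k)}(x')\big),\qquad\liminf_{n\to\infty}\tau_n^{1/n}=0,\quad\text{where }\tau_n=\sum_{k>n}\rho_k.$$

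The coordinates need not be orthogonal or linearly independent. For a game on a cube, let $\pm i\omega_k$, with $\omega_1\ge\omega_2\ge\dots\ge0$, be the eigenvalues of its integral operator under Lebesgue measure. These are the disc game weights of [13].

> **Lemma 1: [Sufficient Conditions]** A payout is thin in each of the following cases:
> 1. It is bounded and has finite rank.
> 2. It is $C^\infty$ on $[0,1]^d\times[0,1]^d$, and $\liminf\omega_k^{1/k}=0$.
> 3. It is the restriction to $[-1,1]^2$ of an entire function. In this case the coordinates of $y^{(k)}$ may be taken to be polynomials of degree at most $k$.

**Proof:** Radii can always be made positive by adding $e^{-k^2}$. In the first case, the real Schur form gives a finite expansion with bounded coordinates.

In the second case, let $\phi_k$ be orthonormal eigenfunctions for the nonzero eigenvalues $i\omega_k$, and set $y^{(k)}=\sqrt{2\omega_k}(\operatorname{Re}\phi_k,\operatorname{Im}\phi_k)$. The expansion holds in $L^2$ by the spectral theorem. Differentiating the eigenvalue equation gives $\|\phi_k\|_{H^{2d}}\le C/\omega_k$. The Gagliardo–Nirenberg inequality
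$$\|\phi\|_\infty\le C\|\phi\|_{H^{2d}}^{1/4}\|\phi\|_{L^2}^{3/4}$$
then gives $\sup|y^{(k)}|\le C\omega_k^{1/4}$.

Piecewise Taylor approximation in $x$ on cubes of side $1/L$ has rank $O(L^d)$ and error $O(L^{-m})$, for any fixed $m$. So $\omega_k$ decays faster than every power of $k$. The expansion therefore converges uniformly, and
$$\sum_{k>n}\omega_k^{1/4}\le\omega_n^{1/8}\sum_k\omega_k^{1/8}\le C\omega_n^{1/8}.$$

In the third case, write $f=\sum c_{jk}x^jx'^k$, where $c_{jk}=-c_{kj}$. Then
$$f(x,x')=\sum_{k\ge1}\big[g_k(x)x'^k-x^kg_k(x')\big],\qquad g_k(x)=\sum_{j<k}c_{jk}x^j.$$
Cauchy's estimates show that $\epsilon_k=\sup_{[-1,1]}|g_k|$ satisfies $\epsilon_k^{1/k}\to0$. Take $y^{(k)}=(g_k/\sqrt{\epsilon_k},\sqrt{\epsilon_k}\,x^k)$, or $y^{(k)}=0$ if $g_k=0$. $\square$

For example, let $\nu$ be uniform on $[-1,1]$, and let $r(x)=\int\operatorname{erf}(x-x')\,d\nu(x')$. The contest
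$$f(x,x')=\operatorname{erf}(x-x')-r(x)+r(x'),$$
in which skill $x$ costs $r(x)$, is thin, has infinite rank, and has equilibrium $\nu$.

### 3.2 Centering

Subtracting the $\nu$-mean from every $y^{(k)}$ changes the expansion by $F[1](x')-F[1](x)$, which vanishes almost everywhere. It at most doubles the radii. We therefore assume that $\int y^{(k)}=0$.

Fix nested spaces $V_n$ of bounded functions with mean zero, such that $\dim V_n\le2n$ and $V_n$ contains the coordinates of $y^{(1)},\dots,y^{(n)}$. Except in Section 4.3, $V_n$ is the span of those coordinates. Let $\operatorname{vol}$ denote a Lebesgue measure on $V_n$, and let $V=\bigcup_nV_n$.

The **family** of $p_0\in\mathcal E$ is the closure $\mathcal L(p_0)$ in $\mathcal E$ of $\{p_0\oplus v:v\in V\}$. In finite rank, it is the normalized exponential family of [13].

## 4 Learning in the Latent Space

Until Section 4.4, the game is thin and $\nu$ is an equilibrium.

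The proof compares two time scales. The first $n$ disc games need time at most about $(C/\delta)^{2n}$ to return within distance $\delta$. The remaining disc games need time $1/\tau_n$ to distort a suitable measure by a constant factor. In a thin game, the second scale exceeds the first for infinitely many $n$. We compare measures only, and never need a truncated trajectory to shadow a true one until it returns.

### 4.1 Hamiltonian Parameter Dynamics

Fix $n\ge0$ and a positive function $b$ with $b,\log b\in L^1$. Let $\Theta_n$ be the Banach space of sequences $\theta=(\theta^{(k)})_{k>n}$ in $\mathbb R^2$ with finite norm $\|\theta\|=\sum_{k>n}\rho_k|\theta^{(k)}|$. Give $X_n=V_n\times\Theta_n$ the norm $\|v\|_\infty+\|\theta\|$, and define
$$\ell(v,\theta)=v+\sum_{k>n}\theta^{(k)}\cdot y^{(k)},\qquad H(v,\theta)=\log\int be^{\ell(v,\theta)}.$$
For $k\le n$ and $i=1,2$, let $e_{k,i}=(y_i^{(k)},0)\in X_n$. For $k>n$, let $e_{k,i}$ be the coordinate vector of $\theta^{(k)}_i$. In both cases $\ell(e_{k,i})=y^{(k)}_i$. Write $\partial_{k,i}$ for the derivative along $e_{k,i}$.

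> **Lemma 2: [Closure in Infinite Rank]** The vector field
> $$\sum_{k\ge1}\big[(\partial_{k,2}H)\,e_{k,1}-(\partial_{k,1}H)\,e_{k,2}\big]\tag{2}$$
> generates a global flow $\varphi_t$ on $X_n$. Along this flow, $H$ is constant and $b\oplus\ell$ solves the replicator equation.

**Proof:** The pair $(\partial_{k,1}H,\partial_{k,2}H)$ is the centroid $\bar y^{(k)}=\int y^{(k)}(b\oplus\ell)$. It has norm at most $\rho_k$. Its derivative is a covariance, so it is $2\rho_k$-Lipschitz. Thus the $k$th term of (2) has norm at most $\rho_k^2$ and Lipschitz constant at most $2\rho_k^2$, and the flow exists.

Along the flow,
$$\dot\ell=\sum_k\operatorname{disc}(y^{(k)},\bar y^{(k)})=F[b\oplus\ell].$$
By skew-symmetry, $\dot H=\int(b\oplus\ell)F[b\oplus\ell]=0$. Hence $\partial_t\log(b\oplus\ell)=F[b\oplus\ell]$. $\square$

For $n=0$, this is the parameter equation of [13, Theorem 5], with infinitely many blocks and a normalized population.

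Let $\gamma$ be the probability measure on $\mathbb R^2$ with density $e^{-|\theta|}/2\pi$. If the $\theta^{(k)}$, $k>n$, are independent with law $\gamma$, then $\mathbb E\|\theta\|=2\tau_n$. So $\mu_n=\operatorname{vol}\otimes\bigotimes_{k>n}\gamma$ is a Borel measure on $X_n$ that is finite on bounded sets. The next proof uses finite-dimensional approximation, a standard route to quasi-invariance [4, 5].

> **Lemma 3: [Approximate Volume Preservation]** For every Borel set $A\subseteq X_n$ and every $t\ge0$, we have $\mu_n(\varphi_tA)\ge e^{-t\tau_n}\mu_n(A)$.

**Proof:** For $N>n$, let $\varphi^N_t$ be the flow of the first $N$ terms of (2). It fixes $\theta^{(k)}$ for $k>N$. In the remaining variables, the $k$th term has divergence
$$\partial_{k,1}\partial_{k,2}H-\partial_{k,2}\partial_{k,1}H=0,$$
whether or not the $e_{k,i}$ are independent. So $\varphi_t^N$ preserves Lebesgue measure in those variables.

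Since $|\dot\theta^{(k)}|\le\rho_k$, the weight $\exp(-\sum_{n<k\le N}|\theta^{(k)}|)$ changes by a factor of at most $e^{t\tau_n}$. By Fubini's theorem,
$$\mu_n\big((\varphi_t^N)^{-1}O\big)\le e^{t\tau_n}\mu_n(O)$$
for every open set $O$. Gronwall's inequality gives $\varphi^N_t\to\varphi_t$ pointwise, so $1_O\circ\varphi_t\le\liminf_N1_O\circ\varphi_t^N$. Fatou's lemma gives the same bound for $\varphi_t$. Outer regularity extends it from open sets to the Borel set $\varphi_tA$. $\square$

> **Lemma 4: [Wandering Sets Are Small]** Suppose that $W$ is wandering, $\tau_n\le1$ and $E>0$. Let
> $$A=\Big\{(v,\theta):\ b\oplus\ell(v,\theta)\in W,\ \int be^v\le E,\ \|\theta\|\le1\Big\}.$$
> Then $\mu_n(A)\le e\,\tau_n\operatorname{vol}\{v\in V_n:\int be^v\le e^3E\}$.

**Proof:** Follow a point of $A$ for $0\le t\le1/\tau_n$. The conserved quantity $\int be^\ell$ is at most $eE$. Also, $\|\theta(t)\|\le1+t\sum_{k>n}\rho_k^2\le2$. Therefore $\int be^{v(t)}\le e^3E$.

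The sets $\varphi_jA$, for integers $0\le j\le1/\tau_n$, thus lie in $\{v:\int be^v\le e^3E\}\times\Theta_n$. They are disjoint because $W$ is wandering. There are at least $1/\tau_n$ of them, and each has measure at least $\mu_n(A)/e$ by Lemma 3. $\square$

### 4.2 Dynamical Characterization

There is no Lebesgue measure in infinite dimensions. Following the idea of prevalence [7], we express "almost every" through a single random perturbation that works after any fixed bounded translation.

> **Theorem 1: [Recurrence Beyond Finite Rank]** Let $f$ be thin, let $\nu$ be an equilibrium, and let $p_0\in\mathcal E$. There is a random function $Z$ in the $L^1$ closure of $V$, with $p_0\oplus Z\in\mathcal L(p_0)$ almost surely, such that:
> 1. For each bounded measurable $w$, the population $p_0\oplus(Z+w)$ is almost surely recurrent.
> 2. Almost surely, for every $n$ and Lebesgue-almost every $v\in V_n$, the population $p_0\oplus(Z+v)$ is recurrent.
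>
> Moreover, the recurrent populations form a dense $G_\delta$ subset of $\mathcal L(p_0)$, and of $\mathcal E$.

**Remark:** In finite rank, $Z\in V$. Statement 2 then says that Lebesgue-almost every parameter vector is recurrent. This is the recurrence statement of [13, Corollary 5.1] for bounded payouts. $\square$

To construct $Z$, consider the total population function $P(u)=\int p_0e^u$. If $u$ has mean zero, then $\|u\|_1=2\int u^+$ and $u^+\le p_0e^u+|\log p_0|$. Therefore
$$\|u\|_1\le2P(u)+2\|\log p_0\|_1.\tag{3}$$

We use convex bodies $\mathcal K_n\subseteq\{v\in V_n:P(v)\le2\}$ that satisfy, for some $C_0\ge1$,
$$\operatorname{vol}\{v\in V_n:P(v)\le E\}\le(C_0E)^{2n}\operatorname{vol}\mathcal K_n\qquad\text{for all }n\ge1,\ E\ge1.\tag{4}$$
The choice $\mathcal K_n=\{v\in V_n:P(v)\le2\}$ always works with $C_0=1$. It is compact by (3), and it contains a neighborhood of $0$. If $P(v)\le E$, then convexity gives $P(v/E)\le2$.

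> **Lemma 5: [A Random Tilt Avoids Wandering Sets]** Given bodies satisfying (4), there are integers $n_1<n_2<\cdots$ and numbers $0<\delta_j\le2^{-j}$ with the following property. Let $\theta^{(k)}$ have law $\gamma$, and let $Z_j$ be uniform on $\mathcal K_{n_j}$, all independently. Set
> $$Z=\sum_{k\ge1}\theta^{(k)}\cdot y^{(k)}+\sum_{j\ge1}\delta_jZ_j.\tag{5}$$
> Then $\Pr\{p_0\oplus(Z+w)\in W\}=0$ for every bounded $w$ and every wandering set $W$.

**Proof:** *Choice of scales.* By (3), all elements of all the bodies have $L^1$ norm at most $B=4+2\|\log p_0\|_1$. Start with $\delta_1=1/2$ and $n_0=0$. Given $\delta_i$, thinness provides $n_i>n_{i-1}$ with
$$\tau_{n_i}\big(C_0(e^3i+1)/\delta_i\big)^{2n_i}\le1/i.\tag{6}$$
Next, choose $\eta_i\in(0,1]$ so that, for $v\in V_{n_i}$ and $z$ of mean zero,
$$\|z\|_1\le\eta_i\ \text{ and }\ P(v+z)\le e^3i\quad\Longrightarrow\quad P(v)\le e^3i+1.\tag{7}$$
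To see that this is possible, note that (3) bounds $\|v\|_1$ under these hypotheses. Since $V_{n_i}$ is finite-dimensional, $\|v\|_\infty\le M_i$ for a constant $M_i$ independent of $\eta_i$. Then
$$P(v)-P(v+z)\le e^{M_i}\int p_0\min(1,|z|),$$
which tends to zero with $\|z\|_1$. Finally, put $\delta_{i+1}=\min(\delta_i/2,\eta_i/(2B))$.

*Convergence.* Almost surely, $\Gamma=\sum_k\rho_k|\theta^{(k)}|$ is finite, and the first series in (5) converges uniformly. The second converges absolutely in $L^1$, and hence almost everywhere. For every set of indices $J$, convexity gives
$$\exp\Big(\sum_{j\in J}\delta_jZ_j\Big)\le G:=1+\sum_{j\ge1}\delta_je^{Z_j},\qquad\int p_0G\le3.\tag{8}$$
In particular, $p_0\oplus(Z+w)\in\mathcal E$.

*The estimate.* Fix $E>0$, take $i\ge Ee^{\|w\|_\infty}$, and write $n=n_i$. Decompose $Z=\ell(v_i,\theta)+z_i$, where
$$v_i=\sum_{k\le n}\theta^{(k)}\cdot y^{(k)}+\sum_{j\le i}\delta_jZ_j\in V_n,\qquad\theta=(\theta^{(k)})_{k>n},\qquad z_i=\sum_{j>i}\delta_jZ_j.$$
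These three pieces are independent, and $\|z_i\|_1\le2B\delta_{i+1}\le\eta_i$. Since $v_i$ has $\delta_iZ_i$ as an independent summand, the law of $(v_i,\theta)$ has density at most $\delta_i^{-2n}/\operatorname{vol}\mathcal K_n$ with respect to $\mu_n$.

Condition on $z_i$, and apply Lemma 4 with $b=p_0e^{w+z_i}$. If $\int be^v\le e^3E$, then $P(v+z_i)\le e^3i$, so $P(v)\le e^3i+1$ by (7). Thus, by (4) and (6), the pair $(v_i,\theta)$ lies in the set $A$ of Lemma 4 with probability at most $e/i$.

It remains to account for the two cutoffs in $A$. By (8), $\int be^{v_i}\le3e^{\|w\|_\infty+\Gamma}$. By Markov's inequality, $\Pr\{\|\theta\|>1\}\le2\tau_n\le2/i$. Therefore
$$\Pr\{p_0\oplus(Z+w)\in W\}\le\Pr\{3e^{\|w\|_\infty+\Gamma}>E\}+\frac{e+2}{i}.$$
Let $i\to\infty$, and then let $E\to\infty$. $\square$

**Proof of Theorem 1:** If $\inf_{j\ge1}d(\Phi_jp,p)=0$, then $p$ is recurrent: either it is periodic, or the infimum is approached as $j\to\infty$. So every nonrecurrent point lies in one of the closed sets
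$$\{p:d(\Phi_jp,p)\ge1/m\text{ for all integers }j\ge1\},\qquad m=1,2,\dots.$$
The intersection of this set with an open ball of radius $1/(2m)$ is wandering. By separability, countably many wandering sets cover the nonrecurrent points. Lemma 5 gives statement 1, and Fubini's theorem gives statement 2.

The recurrent set equals $\bigcap_m\bigcup_{t\ge m}\{p:d(\Phi_tp,p)<1/m\}$, so it is a $G_\delta$.

To prove density, choose a countable, uniformly dense subset $Q\subseteq V$. Fix a realization with $\Gamma<\infty$ for which $p_0\oplus(Z+w)$ is recurrent for all $w\in Q$. For each $u\in V$, dominated convergence and (8) give
$$p_0\oplus(v_i+u)\to p_0\oplus(Z+u),\qquad p_0\oplus(Z-v_i+u)\to p_0\oplus u$$
in $\mathcal E$. The first limit shows that $p_0\oplus(Z+u)\in\mathcal L(p_0)$. Since $u-v_i\in V$, the second shows that the recurrent points $p_0\oplus(Z+w)$, $w\in Q$, are dense in $\mathcal L(p_0)$. Every $p_0$ belongs to its own family, so recurrent points are also dense in $\mathcal E$. $\square$

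**Remark:** The theorem also covers the metapopulation model of [13] with the standard growth law $g(\pi)=\pi$. That model is the replicator equation on $\Omega\times\{1,\dots,l\}$ with payout $m_{ij}f(x,x')$, where $(m_{ij})$ is symmetric. Diagonalizing this matrix splits each disc game into at most $l$ disc games, which preserves thinness. The product of $\nu$ with the uniform measure on patches is an equilibrium. $\square$

### 4.3 Uniform Recurrence for Entire Payouts

For entire payouts, the bodies $\mathcal K_n$ can be taken to be balls in the uniform norm. The reason is an algebraic counterpart of Kashin's volume estimate for trigonometric polynomials [9].

> **Lemma 6: [Covering Polynomials]** For $n\ge1$, the polynomials of degree at most $n$ with $\int_{-1}^1|v|\,dx\le1$ can be covered by at most $(6e)^{4n}$ sets of diameter at most $4$ in $C[-1,1]$.

For the proof, see Appendix Section 6.1.

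> **Theorem 2: [Uniform Recurrence]** Let $f$ be the restriction of an entire function to $[-1,1]^2$. Let $\nu$ be an equilibrium with Lebesgue density at least $c>0$. There is a random $Z\in C[-1,1]$ such that, for each $w\in C[-1,1]$, the population $p=1\oplus(Z+w)$ almost surely satisfies
> $$\liminf_{t\to\infty}\|\log\Phi_tp-\log p\|_\infty=0.$$
> The functions $u$ for which $1\oplus u$ has this property form a prevalent, dense $G_\delta$ subset of $C[-1,1]$.

**Proof:** Take $p_0=1$. By Lemma 1, we may let $V_n$ be the polynomials of degree at most $n$ with $\nu$-mean zero. This space has dimension $n$. Let $\mathcal K_n=\{v\in V_n:\|v\|_\infty\le\log2\}$.

By (3), $P(v)\le E$ implies $\int_{-1}^1|v|\,dx\le2E/c$. Intersecting the covering sets of Lemma 6 with $V_n$ and rescaling gives
$$\operatorname{vol}\{v\in V_n:P(v)\le E\}\le(6e)^{4n}\Big(\frac{8E}{c\log2}\Big)^n\operatorname{vol}\mathcal K_n.$$
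So (4) holds and Lemma 5 applies. Both series in (5) now converge uniformly.

The positive continuous densities form a complete separable space under $\|\log p-\log p'\|_\infty$. By (1), the flow acts continuously on it. It injects continuously into $\mathcal E$, so its Borel sets are Borel in $\mathcal E$ by the Lusin–Souslin theorem. The covering argument of Theorem 1 therefore applies in this metric, and proves the first claim.

Prevalence follows by definition, after restricting the law of $Z$ to a compact set of positive probability. Prevalent sets are dense [7], and the $G_\delta$ property follows as before. $\square$

### 4.4 Sharpness: An Unending Arms Race

Let $I_0=[3/4,1]$, and let $I_k=[\frac1{2k+1},\frac1{2k}]$ for $k\ge1$. Let $\nu$ be uniform on the union of these intervals, and put $c_k=\nu(I_k)$. For $k\ge1$, the masses $c_k$ decrease and are comparable to $k^{-2}$.

For $k\ge1$, choose smooth functions $\psi_k:[0,1]\to[0,1]$ that equal $1$ on $I_k$, vanish on the other intervals, and satisfy $\|\psi_k\|_{C^m}\le C_mk^{2m}$. Put $\chi_k=\psi_k-c_k$. Given positive numbers with $a_{k+1}\le a_k/4$, define
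$$f(x,x')=\sum_{k\ge1}a_k\big[\chi_{k+1}(x)\chi_k(x')-\chi_k(x)\chi_{k+1}(x')\big].\tag{9}$$
This payout is $C^\infty$ on $[0,1]^2$, and its $k$th disc game has radius at most $\sqrt{2a_k}$. Since each $\chi_k$ has mean zero, $\nu$ is an equilibrium. Up to the centering terms, class $k+1$ beats class $k$ with payout $a_k$.

> **Theorem 3: [Geometric Decay Is Insufficient]** Let $a_k=\varepsilon q^k$, with $\varepsilon>0$ and $0<q\le1/4$. The game (9) has weights $\omega_k\le3\varepsilon q^k$. There is an open dense set of $p\in\mathcal E$ for which
> $$\inf_{\delta>0}\ \liminf_{t\to\infty}\int_{[0,\delta]}\Phi_tp\,d\nu>0.\tag{10}$$
> None of these populations is recurrent, even for weak convergence of measures.

**Proof Outline:** Place a small excess of population in a distant class. The next class consumes it, then the one after that, and so on. The centering terms drain the excess at a rate of order $a_kc_k$. Passing to class $k+1$ takes time of order $a_k^{-1}\log(1/m_{k+1})$, where $m_{k+1}$ is the initial mass of that class. The total loss is therefore controlled by a tail of $\sum_k c_k\log(1/m_k)$, and this series converges when $D(p)$ is finite. Appendix Sections 6.2 and 6.3 give the complete proof. $\square$

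> **Corollary 3.1: [The Exact Spectral Threshold]** For a positive sequence $(b_k)$, the following are equivalent:
> 1. $\liminf b_k^{1/k}=0$.
> 2. For every $C^\infty$ game on a cube with $\omega_k\le b_k$ for all $k$, and every equilibrium $\nu$, the recurrent populations are dense in $\mathcal E$.

**Proof:** Statement 1 implies statement 2 by Lemma 1 and Theorem 1. If statement 1 fails, then $b_k\ge3\varepsilon q^k$ for all $k$, for some $\varepsilon>0$ and $0<q\le1/4$. Apply Theorem 3. $\square$

**Remark:** Every truncation of (9) has finite rank and the same equilibrium, so it is recurrent. The truncations converge geometrically in every $C^m$ norm. Thus even a very accurate finite rank approximation can misrepresent the generic long-run behavior. $\square$

**Remark:** The uniform topology of Theorem 2 is not available for all thin games. The game (9) with $a_k=4^{-k}(k!)^{-1/4}$ is thin, yet (10) holds on a ball of log-densities in the uniform norm. See Appendix Section 6.3. $\square$

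## 5 Conclusions

The Hamiltonian description and recurrence theorem of [13] hold for all thin games. For smooth games it suffices that $\liminf\omega_k^{1/k}=0$, and no weaker bound on the weights guarantees recurrence. At any geometric rate, recurrence can fail on an open dense set of populations.

Sharpness here concerns decay conditions and the space $\mathcal E$. Particular games with slower decay may still recur. Our counterexample also uses an equilibrium supported on countably many intervals. We do not know whether generic escape can occur for a real-analytic payout on a compact interval.

## 6 Appendix

### 6.1 Proof of Lemma 6

We use Bernstein's inequality: a trigonometric polynomial $T$ of degree $n$ satisfies $\|T'\|\le n\|T\|$ in both the uniform and the $L^1$ norm on the circle [12].

Divide $[0,\pi]$ into $M=4n$ equal intervals $J_j$ with midpoints $t_j$. Put $\sigma_j=\sin t_j$ and $T(t)=v(\cos t)$. Bernstein's inequality gives $\|T\|_\infty\le\max_j|T(t_j)|+\frac\pi8\|T\|_\infty$, so
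$$\|v\|_\infty\le2\max_j|T(t_j)|.\tag{11}$$

The odd trigonometric polynomial $g(t)=T(t)\sin t$ has degree at most $2n$, and $\int_0^\pi|g|\,dt=\int_{-1}^1|v|\,dx\le1$. Hence $\int_0^\pi|g'|\,dt\le2n$, and
$$\sum_j\sigma_j|T(t_j)|\le\sum_j\int_{J_j}\Big(\frac M\pi|g|+|g'|\Big)dt\le\frac M\pi+2n\le M.$$

Round each $T(t_j)$ toward zero to an integer $k_j$. Then $\sum_j\sigma_j|k_j|\le M$. The number of integer vectors with this property is at most
$$e^M\prod_j\sum_{k\in\mathbb Z}e^{-\sigma_j|k|}\le e^M\prod_j\frac3{\sigma_j}\le(6e)^M,$$
because $\prod_j\sigma_j=2^{1-M}$. Two polynomials with the same rounded vector differ by at most $2$ at every node. By (11), they differ by at most $4$ uniformly. $\square$

### 6.2 An Escape Criterion

Consider the game (9), for any positive sequence with $a_{k+1}\le a_k/4$. For $p\in\mathcal E$, define
$$m_k=\int_{I_k}p,\qquad\xi_k=\frac{m_k}{m_0},\qquad\Sigma_k=\sum_{j\ge k}\xi_j,\qquad h=\exp\Big(-\frac{D(p)+\log2}{c_0}\Big).$$
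For $N\ge3$, define also
$$\Delta_N(p)=\sum_{k\ge N}\frac{a_{k-2}}{a_k}\,c_{k-2}\log\frac1{m_{k+1}}.$$

> **Lemma 7: [Escape]** Suppose that, for some $N\ge3$ and $\kappa\in(0,1)$, the initial population satisfies
> $$\xi_N>16\kappa,\qquad\Sigma_{N+1}<\kappa/4,\qquad c_{N-1}+\Delta_N(p)<h\kappa/8.\tag{12}$$
> Then there are indices $k(t)\to\infty$ with $m_{k(t)}(t)\ge h\kappa$ for all $t\ge0$. In particular, (10) holds.

We use Hofbauer's change of variables [6] to obtain a damped, inhomogeneous version of the Volterra lattice [8]. We then follow the front one class at a time, in the spirit of cascade arguments for fluid models [10, 11].

**Proof:** *Reduction.* Jensen's inequality on $I_0$ and on its complement gives $D(p)\ge-c_0\log m_0-\log2$. Since $D$ is conserved, $h\le m_0(t)\le1$ for all $t$.

The payout $F[p]$ is constant on each interval. For $k\ge2$, its value on $I_k$ minus its value on $I_0$ is
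$$a_{k-1}(m_{k-1}-c_{k-1})-a_k(m_{k+1}-c_{k+1}).$$
Change time by $ds=m_0\,dt$, and write primes for derivatives in $s$. Then, for $k\ge2$,
$$\xi_k'=\xi_k(a_{k-1}\xi_{k-1}-a_k\xi_{k+1}-\lambda_k),\qquad\Sigma_k'=a_{k-1}\xi_{k-1}\xi_k-\sum_{j\ge k}\lambda_j\xi_j,\tag{13}$$
where
$$0\le\lambda_k=\frac{a_{k-1}c_{k-1}-a_kc_{k+1}}{m_0}\le L_k:=\frac{a_{k-1}c_{k-1}}h.$$
Termwise differentiation is valid because $|\xi_j'|\le Ca_{j-1}$. Note that $L_{k+1}\le L_k/4$. By (12), we also have $L_k\le a_{k-1}\kappa/8$ for $k\ge N$.

*Inductive claim.* We construct times $0=s_N<s_{N+1}<\cdots$ such that $\xi_{k+1}(s_{k+1})=\kappa$, and such that $\xi_k\ge\kappa$ and $\Sigma_{k+2}\le\kappa$ on $[s_k,s_{k+1}]$. Write
$$w_k=\xi_{k+1}(s_k),\qquad A_k=\Sigma_{k+2}(s_k),\qquad B_k=\Sigma_{k-1}(s_k),\qquad u_k=L_{k-1}s_{k+1}.$$
Stage $k$ will also establish:

- (a) $A_{k+1}+\tfrac12w_{k+1}\le A_k$.
- (b) $s_{k+1}\le2s_k+\dfrac2{a_k\kappa}\log\dfrac1{m_{k+1}(0)}$.
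- (c) $B_{k+1}\ge B_ke^{-u_k}(1-w_k/\kappa)$.

We first record what these inequalities imply. If (a) holds at all stages before $k$, then
$$2A_k+\sum_{j=N}^kw_j\le2A_N+w_N\le2\Sigma_{N+1}(0)<\kappa/2.\tag{14}$$
Multiplying (b) by $L_{k-1}$ gives
$$u_k\le\frac12u_{k-1}+\frac2{h\kappa}\,\frac{a_{k-2}}{a_k}\,c_{k-2}\log\frac1{m_{k+1}(0)},\qquad u_{N-1}:=0.$$
So, over any initial run of stages on which (b) holds,
$$\sum_ju_j\le\frac{4\Delta_N(p)}{h\kappa}<\frac12.\tag{15}$$
If (a)–(c) hold at all stages before $k$, then $B_N>16\kappa$, (14) and (15) give
$$B_k\ge8\kappa\exp\Big(-\sum_{N\le j<k}u_j\Big)>4\kappa.\tag{16}$$

Now suppose that the stages before $k$ are complete, so that $\xi_k(s_k)\ge\kappa$. By (14) and (16), the strict inequalities
$$\xi_{k+1}<\kappa,\qquad\Sigma_{k+2}<\kappa,\qquad\Sigma_{k-1}>4\kappa\tag{17}$$
hold at $s_k$. Let $s_{k+1}\in(s_k,\infty]$ be the first later time at which one of them fails, and put $J=[s_k,s_{k+1})$.

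*Step 1: class $k$ stays large.* If $\xi_k\le\kappa$ at some time in $J$, then (17) gives $\xi_{k-1}>\kappa$. At that time,
$$(\log\xi_k)'\ge a_{k-1}\kappa\big(1-\tfrac14-\tfrac18\big)>0.$$
Hence $\xi_k\ge\kappa$ throughout $J$.

*Step 2: the stage ends.* By (17) and the earlier stages, $\xi_{k+2}\le\kappa$ on $[0,s_{k+1})$. On this interval,
$$(\log\xi_{k+1})'\ge a_k\xi_k-\tfrac38a_k\kappa.$$
The right side is at least $-\frac12a_k\kappa$ on $[0,s_k]$, and at least $\frac58a_k\kappa$ on $J$. For $s\in J$, it follows that
$$0>\log\xi_{k+1}(s)\ge\log m_{k+1}(0)+\tfrac12a_k\kappa(s-2s_k).$$
So $s_{k+1}$ is finite and (b) holds. The bound (15) now includes $u_k$.

*Step 3: little mass moves ahead.* On $J$,
$$(\log\xi_{k+2})'\ge-a_{k+2}\kappa-a_{k+1}\kappa/8\ge-a_k\kappa/8.$$
With Step 2, this shows that $\Pi=\xi_{k+1}\xi_{k+2}$ satisfies $\Pi'\ge a_k\kappa\Pi/2$. By (13), $\Sigma_{k+2}'\le a_{k+1}\Pi\le\Pi'/(2\kappa)$. Integrating and using $\xi_{k+1}\le\kappa$ gives
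$$\Sigma_{k+2}(s)\le A_k+\tfrac12\xi_{k+2}(s),\qquad s_k\le s\le s_{k+1}.$$
At $s=s_{k+1}$, this is (a). It also gives $\Sigma_{k+2}\le2A_k<\kappa$, so the second inequality in (17) still holds at $s_{k+1}$.

*Step 4: little mass is lost or left behind.* On $[s_k,s_{k+1}]$, put
$$\zeta(s)=\xi_{k-1}(s_k)\exp\Big(-\int_{s_k}^s\big(a_{k-1}\xi_k(\sigma)+L_{k-1}\big)\,d\sigma\Big).$$
By (13), $\zeta\le\xi_{k-1}$. Consequently,
$$(\zeta+\Sigma_k)'\ge a_{k-1}\xi_k(\xi_{k-1}-\zeta)-L_{k-1}(\zeta+\Sigma_k)\ge-L_{k-1}(\zeta+\Sigma_k),$$
and hence
$$\Sigma_{k-1}(s)\ge\zeta(s)+\Sigma_k(s)\ge B_ke^{-L_{k-1}(s-s_k)}.\tag{18}$$
By (15) and (16), the right side is at least $8\kappa e^{-1/2}>4\kappa$. So the third inequality in (17) also holds at $s_{k+1}$. The first must therefore fail, which means that $\xi_{k+1}(s_{k+1})=\kappa$.

Since $(\log\xi_{k+1})'\le a_k\xi_k$, we obtain
$$\int_Ja_{k-1}\xi_k\,ds\ge\int_Ja_k\xi_k\,ds\ge\log(\kappa/w_k).\tag{19}$$
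Thus
$$\zeta(s_{k+1})\le B_ke^{-L_{k-1}(s_{k+1}-s_k)}\,w_k/\kappa.$$
Subtracting this from the second inequality in (18) proves (c), and completes the induction.

Finally, $\xi_k\le1/h$ and $w_k<\kappa/2$, so (19) gives $s_{k+1}-s_k\ge(h\log2)/a_k$. The stages therefore cover all positive times. During stage $k$, we have $m_k=m_0\xi_k\ge h\kappa$. $\square$

### 6.3 Proof of Theorem 3

*Weights.* The first $k-1$ terms of (9) have rank at most $2k-2$. The remainder is bounded by $2\sum_{j\ge k}a_j\le3a_k$. Since $\omega_k$ is the $(2k-1)$st singular value, $\omega_k\le3\varepsilon q^k$.

Let $\mathcal O$ be the set of $p\in\mathcal E$ that satisfy (12) for some $N$ and $\kappa$. By Lemma 7, its members satisfy (10). Every weak limit point of their orbits as $t\to\infty$ then has an atom at $0$, whereas $p\nu$ has none. It remains to show that $\mathcal O$ is open and dense.

*Openness.* Jensen's inequality gives
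$$c_k\log\frac1{m_k}\le c_k\log\frac1{c_k}+\int_{I_k}|\log p|.$$
The ratios $a_{k-2}/a_k=q^{-2}$ and $c_{k-2}/c_{k+1}$ are bounded, and $\sum_k c_k\log(1/c_k)<\infty$. So the series defining $\Delta_N$ converges on $\mathcal E$.

Along a convergent sequence in $\mathcal E$, the logarithms are uniformly integrable, so the tails of this series are uniformly small. Each term is continuous, and hence so is $\Delta_N$. The quantities $\xi_N$, $\Sigma_{N+1}$ and $h$ are also continuous. Thus $\mathcal O$ is open.

*Density.* Fix $p\in\mathcal E$ and $\kappa\in(0,1)$. Put $\beta=17\kappa m_0$, and let
$$p_N=\frac{p+\beta\,1_{I_N}/c_N}{1+\beta}.$$
Then $\xi_N(p_N)>17\kappa$, and $\Sigma_{N+1}(p_N)=\Sigma_{N+1}(p)\to0$. Since $D(p_N)\le D(p)+\log(1+\beta)$, the numbers $h(p_N)$ are bounded away from zero. Also,
$$\Delta_N(p_N)=\Delta_N(p)+q^{-2}\log(1+\beta)\sum_{k\ge N}c_{k-2}\to0.$$
So $p_N\in\mathcal O$ for all large $N$.

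Using $\log(1+a/p)\le\log(1+a)+|\log p|$, we find
$$d(p_N,p)\le3\beta+c_N\log(1+\beta/c_N)+\int_{I_N}|\log p|.$$
Therefore $\limsup_Nd(p_N,p)\le51\kappa$. Since $\kappa$ was arbitrary, $\mathcal O$ is dense. $\square$

**Remark:** For the thin sequence $a_k=4^{-k}(k!)^{-1/4}$, we have $a_{k-2}/a_k\le16\sqrt k$. Construct $p_N$ as above from $p=1$. Then
$$\Delta_N(p_N)\le C\sum_{k\ge N}k^{-3/2}\log k\to0,$$
so (12) holds for large $N$. Since $\sum_k k^{-3/2}<\infty$, it continues to hold for $p_N\oplus w$ whenever $\|w\|_\infty$ is small. This proves the last remark of Section 4.4. $\square$
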